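# A STEP-LENGTH BARRIER FOR BALANCED COMPOSITE BARZILAI–BORWEIN STEP SIZES AND ITS DEPENDENCE ON THE DIMENSION

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a lower bound for gradient methods that use a balanced mean of the two Barzilai–Borwein (BB) step sizes on strictly convex quadratics. The class contains all harmonic means whose weights stay away from 0 and 1, however the weights are adapted. When the largest eigenvalue $\lambda_n$ of the Hessian is fixed, it also contains the adaptive and composite step size of Li and Wan. Suppose that the first step is an exact line search and that the initial gradient has at least a fixed share $\eta$ on each of the two extreme eigenvectors. Then, for every Hessian of order $n$, all steps are at most $C_n/\lambda_n$, where $C_n$ is independent of the condition number $\kappa$. In fixed dimension, for large $\kappa$ and small $\varepsilon$, every such run therefore needs order $\kappa\log(1/\varepsilon)$ iterations to reach relative accuracy $\varepsilon$. A sufficiently wide spectral gap removes the dependence on $n$. Without a gap, we show that the best constant $C_n$ is doubly exponential in $n$, for every continuous rule in the class and all sufficiently small $\eta$.

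2020 *Mathematics subject classification*: primary 90C20; secondary 65K05, 90C60.

*Keywords and phrases*: gradient method, step size, lower bound, condition number, spectral gap.

## 1. Introduction

Gradient methods are attractive for large problems because each iteration is cheap. On an ill-conditioned problem, however, they can be fast only if they sometimes take very long steps. We study this issue for the model

$$\min f(x)=\tfrac12x^TAx-c^Tx,\quad x\in R^n, \tag{1.1}$$

where $n\ge2$ and $A$ is symmetric and positive definite. Its eigenvalues are $\lambda_1\le\cdots\le\lambda_n$, with orthonormal eigenvectors $v_1,\dots,v_n$, and $\kappa=\lambda_n/\lambda_1$. The iteration is $x_{k+1}=x_k-\alpha_kg_k$, where $g_k=\nabla f(x_k)$.

With $s_{k-1}=x_k-x_{k-1}$ and $y_{k-1}=g_k-g_{k-1}$, the step sizes of Barzilai and Borwein [1] are

$$\alpha_k^{\rm BB1}=\frac{s_{k-1}^Ts_{k-1}}{s_{k-1}^Ty_{k-1}},\qquad \alpha_k^{\rm BB2}=\frac{s_{k-1}^Ty_{k-1}}{y_{k-1}^Ty_{k-1}}. \tag{1.2}$$

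For (1.1), Raydan [13] proved global convergence, and Dai and Liao [6] proved an R-linear rate. In two dimensions the convergence is R-superlinear from almost every initial point [1, 3].

Many later step sizes interpolate between the two in (1.2); see [4, 5, 7, 11]. Li and Wan [12] proposed the adaptive and composite BB (CBB) step size

$$\alpha_k^{\rm CBB}=\mu_k\alpha_k^{\rm BB1}+(1-\mu_k)\alpha_k^{\rm BB2},\qquad \mu_k=\frac{R_2}{R_1+R_2}, \tag{1.3}$$

where, with the subscripts omitted,

$$R_1=\|\alpha^{\rm BB1}y-s\|^2-\|\alpha^{\rm BB2}y-s\|^2,\qquad R_2=\|s/\alpha^{\rm BB2}-y\|^2-\|s/\alpha^{\rm BB1}-y\|^2.$$

They showed that $1/\lambda_n\le\alpha_k^{\rm CBB}\le1/\lambda_1$, and they proved R-linear convergence for these and for arbitrary weights in $[0,1]$. Dai et al. [5] proved R-superlinear convergence of such convex combinations in two dimensions, under a hypothesis on the starting gradients.

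The known lower bounds concern special instances. Li and Sun [10] gave initial points from which the BB method has the factor $(\kappa-1)/(\kappa+1)$. Yang and Yuan [14] proved that this is the exact worst asymptotic factor of either step size in (1.2). The initial points in those examples form a null set. Li et al. [9] found, for each $n\ge4$, an open set of problems on which the BB1 method is only linearly convergent, but its factor there is at most $0.61$. For step sizes between the two in (1.2), we know of no earlier lower bound that grows with $\kappa$ and holds for every Hessian from most starting directions.

We prove such a bound for a class that we call *balanced*, which includes (1.3) when $\lambda_n$ is fixed. We assume that the first step is an exact line search and that, for some $\eta\in(0,1/2]$,

$$(v_1^Tg_0)^2\ge\eta\|g_0\|^2>0,\qquad (v_n^Tg_0)^2\ge\eta\|g_0\|^2. \tag{1.4}$$

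With $\sigma$ denoting the balance parameter of Definition 2.1, the results are as follows.

1. Every step satisfies $\alpha_k\le C_n/\lambda_n$, where $C_n=(4/(\sigma\eta))^{300^n}$ (Theorem 3.3). If the spectrum has a sufficiently wide gap, a constant independent of $n$ suffices (Theorem 3.2).
2. For fixed $n,\sigma,\eta$, large $\kappa$ and small $\varepsilon$, every run needs $\Theta(\kappa\log(1/\varepsilon))$ iterations (Corollary 3.4). Thus the best case of these methods has the order of the worst case of steepest descent.
3. For every continuous balanced rule and all small $\eta$, there are problems of each dimension $n$ with a step of length at least $\frac12\exp(1.19^n)/\lambda_n$ (Theorem 4.3). The doubly exponential growth of $C_n$ is therefore unavoidable.

Section 2 introduces the class of step sizes. Section 3 proves the barrier and the iteration bounds. Section 4 gives examples that show their limits, and Section 5 concludes.

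## 2. Balanced composite BB step sizes and algorithm

We first write the iteration in spectral coordinates. Put

$$L=\lambda_n,\qquad \xi_i=\lambda_i/L,\qquad \theta_k=1/(L\alpha_k),\qquad w_i^{(k)}=(v_i^Tg_k)^2.$$

Thus $\xi_1=1/\kappa$ and $\xi_n=1$. We call $w_i^{(k)}$ the *mass* at $\xi_i$. Since $g_{k+1}=(I-\alpha_kA)g_k$,

$$w_i^{(k+1)}=(1-\xi_i/\theta_k)^2w_i^{(k)}. \tag{2.1}$$

The step sizes (1.2) are $\alpha_{k+1}^{\rm BB1}=1/(La_k)$ and $\alpha_{k+1}^{\rm BB2}=1/(Lb_k)$, where

$$a_k=\frac{\sum_i\xi_iw_i^{(k)}}{\sum_iw_i^{(k)}},\qquad b_k=\frac{\sum_i\xi_i^2w_i^{(k)}}{\sum_i\xi_iw_i^{(k)}},\qquad \xi_1\le a_k\le b_k\le1.$$

**DEFINITION 2.1.** Let $0<\sigma\le1/2$. The step size $\alpha_{k+1}$ is *$\sigma$-balanced* if

$$a_k\le\theta_{k+1}\le b_k, \tag{2.2}$$

$$\theta_{k+1}\ge\sigma b_k, \tag{2.3}$$

$$1-\theta_{k+1}\ge\sigma(1-a_k). \tag{2.4}$$

**REMARK 2.2.** Condition (2.2) says that the step size is a convex combination of the two in (1.2). The BB2 step size always satisfies (2.3), and the BB1 step size always satisfies (2.4). A balanced step size thus retains one property of each. Section 4.1 shows that neither property alone causes a barrier.

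We analyse the following scheme.

**Algorithm 1** Gradient method with balanced composite BB step sizes

> **Step 0.** Choose $x_0$ with $g_0\ne0$. Set $\alpha_0=g_0^Tg_0/g_0^TAg_0$, that is, $\theta_0=a_0$. Set $k=0$.
>
> **Step 1.** Set $x_{k+1}=x_k-\alpha_kg_k$. Stop if $g_{k+1}=0$.
>
> **Step 2.** Choose any $\sigma$-balanced $\alpha_{k+1}$. Increase $k$ by one and return to Step 1.

The first step is the one used in the quadratic tests of [12]. The choice in Step 2 may depend on the whole history, on random numbers, or on full knowledge of $A$ and $c$.

**PROPOSITION 2.3.** *The following step sizes are $\sigma$-balanced.*

1. *The CBB step size (1.3), with $\sigma=\min\{1/(1+L^2),\,L^2/(4+L^2)\}$.*
2. *The power means*
$$\alpha_k=\big(\omega_k(\alpha_k^{\rm BB1})^{-t}+(1-\omega_k)(\alpha_k^{\rm BB2})^{-t}\big)^{-1/t},$$
*where $t>0$ and the weights $\omega_k\in[\bar\omega,1-\bar\omega]\subset(0,1)$ are arbitrary, with $\sigma=\min\{\bar\omega^{1/t},\bar\omega t,\bar\omega/t\}$. For harmonic means ($t=1$), this is $\sigma=\bar\omega$.*
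3. *The capped step size $\min\{\alpha_k^{\rm BB1},K\alpha_k^{\rm BB2}\}$, where $K>1$, with $\sigma=\min\{1/K,1-1/K\}$.*

**PROOF.** Condition (2.2) is clear in each case. We omit the iteration indices.

(1) Expanding the two least-squares functions about their minimizers gives

$$R_1=\|y\|^2(\alpha^{\rm BB1}-\alpha^{\rm BB2})^2,\qquad R_2=\|s\|^2(1/\alpha^{\rm BB2}-1/\alpha^{\rm BB1})^2.$$

If $a=b$, the weight is immaterial. Otherwise $R_2/R_1=L^2ab$, because $\alpha^{\rm BB1}\alpha^{\rm BB2}=\|s\|^2/\|y\|^2$. In both cases, (1.3) becomes

$$\theta=\omega a+(1-\omega)b,\qquad \omega=\frac{L^2b^2}{1+L^2b^2}. \tag{2.5}$$

Hence $\theta\ge b/(1+L^2)$. If $b\ge1/2$, then $1-\theta\ge\omega(1-a)$ with $\omega\ge L^2/(4+L^2)$. If $b<1/2$, then $1-\theta>1/2\ge\sigma$.

(2) Here $\theta^t=\omega a^t+(1-\omega)b^t$. Thus $\theta\ge\bar\omega^{1/t}b$ and $1-\theta^t\ge\bar\omega(1-a^t)$. Condition (2.4) follows because $(1-x^t)/(1-x)$ lies between $1$ and $t$ for $0\le x<1$.

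(3) Here $\theta=\max\{a,b/K\}$, so $\theta\ge b/K$ and $1-\theta\ge\min\{1-a,1-1/K\}$. □

## 3. Convergence analysis

We begin with a polynomial bound on the growth of a delayed gradient recurrence. Its proof moves upwards through the spectrum, as do the arguments of Raydan [13] and Dai [2], which Li and Wan also follow. We use spectral intervals instead of single eigenvalues, so that the bound does not involve $n$.

**LEMMA 3.1.** *Let $z_1,\dots,z_n\in[0,1]$, $0<\epsilon\le1$ and $\tau_0,\dots,\tau_{K-1}\ge\epsilon$. Let $u_i^{(0)}\ge0$ and $u_i^{(k+1)}=(1-z_i/\tau_k)^2u_i^{(k)}$. Suppose that*

$$\sum_i(z_i-\tau_{k+1})u_i^{(k)}\le0\quad\text{for }0\le k\le K-2. \tag{3.1}$$

*Then $\sum_iu_i^{(k)}\le\epsilon^{-8}\sum_iu_i^{(0)}$ for $0\le k\le K$.*

**PROOF.** We may assume that $\sum_iu_i^{(0)}=1$. Put $N_k(x)=\sum_{z_i\le x}u_i^{(k)}$. We claim that

$$N_k(x)\le(x/\epsilon)^8\quad\text{for all }x\ge\epsilon\text{ and }0\le k\le K. \tag{3.2}$$

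The lemma is the case $x=1$. A component with $z_i\le2\epsilon$ never increases, so (3.2) holds for $x\le2\epsilon$. It therefore suffices to prove it for a given $x>2\epsilon$, assuming it on $[\epsilon,3x/4]$.

Put $B_k=N_k(x)-N_k(3x/4)$ and $r_k=\max\{1,x/\tau_k-1\}$. Then $B_{k+1}\le r_k^2B_k$. Let $k$ be the first index at which $B_k$ is largest. We show that

$$B_k\le\tfrac14(x/\epsilon)^8. \tag{3.3}$$

This is clear if $k=0$. If $k\ge1$, then $r_{k-1}>1$. Let $j\in\{0,\dots,k-1\}$ be the least index such that

$$r_l\ge r_{l+1}^2\quad\text{for all }j\le l\le k-2.$$

The condition is empty for $j=k-1$, so $j$ exists. With $r=r_j$, we have $r>1$ and

$$r_jr_{j+1}\cdots r_{k-1}\le r^{1+1/2+1/4+\cdots}=r^2.$$

Hence $B_k\le r^4B_j$.

*Case (a): $j=0$.* Then $B_k\le(x/\epsilon)^4\le(x/\epsilon)^8/16$.

*Case (b): $j\ge1$.* Minimality gives $r_{j-1}<r^2$, so $B_k\le r^8B_{j-1}$. Also $\tau_j=x/(1+r)\in[\epsilon,x/2)$. By (3.1) at index $j-1$ and the induction hypothesis,

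$$(3x/4-\tau_j)B_{j-1}\le\tau_jN_{j-1}(\tau_j)\le\tau_j(\tau_j/\epsilon)^8.$$

Since $(3x/4-\tau_j)/\tau_j=(3r-1)/4\ge r/2$ and $(1+r)^8\ge8r^7$,

$$B_k\le\frac{2r^7}{(1+r)^8}\Big(\frac x\epsilon\Big)^8\le\frac14\Big(\frac x\epsilon\Big)^8.$$

This proves (3.3). As $(3/4)^8+1/4<1$, claim (3.2) follows. □

We shall apply the lemma at both ends of the spectrum. Define

$$P_k=\frac{\sum_iw_i^{(k)}}{w_1^{(k)}},\qquad Q_k=\frac{\sum_i\xi_iw_i^{(k)}}{w_n^{(k)}}.$$

First take $z_i=\xi_i-\xi_1$, $\tau_j=\theta_j-\xi_1$ and $u_i^{(j)}=w_i^{(j)}/w_1^{(j)}$. The required recurrence follows from (2.1), and (3.1) is the inequality $\theta_{j+1}\ge a_j$. Hence, if $w_1^{(s)}>0$,

$$\theta_j-\xi_1\ge\epsilon\ \text{ for }s\le j<k\quad\Longrightarrow\quad P_k\le\epsilon^{-8}P_s. \tag{3.4}$$

Next reflect the spectrum, taking $z_i=1-\xi_i$, $\tau_j=1-\theta_j$ and $u_i^{(j)}=\xi_iw_i^{(j)}/w_n^{(j)}$. The recurrence holds again, and (3.1) is now the inequality $\theta_{j+1}\le b_j$. Hence, if $w_n^{(0)}>0$,

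$$1-\theta_j\ge\epsilon\ \text{ for }0\le j<k\quad\Longrightarrow\quad Q_k\le\epsilon^{-8}Q_0. \tag{3.5}$$

Translating the spectrum and reweighting by $\xi_i$ are known devices; see [9, 14].

Through (2.4) and (3.5), a bound on $P_k$ gives a bound on $Q_k$. Through (2.3) and (3.4), a bound on $Q_k$ gives one on $P_k$. This circle loses a power each time it is traversed. The next proof uses a spectral gap to break it.

**THEOREM 3.2.** *Let Algorithm 1 be applied to (1.1), and let (1.4) hold. Let $0<\gamma\le1$ and $\rho=\sigma\eta\gamma/4$. If no $\xi_i$ lies in the interval $(\rho^{295},\gamma)$, then every step satisfies*

$$\alpha_k\le\rho^{-73}/\lambda_n.$$

**PROOF.** If $\xi_1\ge\gamma$, then $\theta_k\ge\gamma\ge\rho^{73}$ and there is nothing more to prove. Assume that $\xi_1\le\rho^{295}$. Call an index $i$ *low* if $\xi_i\le\rho^{295}$ and *high* if $\xi_i\ge\gamma$. Let $m_k$ and $H_k$ be the total masses of the low and the high indices. Note that $\rho\le1/16$ and that, by (1.4),

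$$2\rho\le\eta\le\theta_0\le1-\eta/2,\qquad P_0\le1/\eta,\qquad Q_0\le1/\eta. \tag{3.6}$$

Assume inductively that $\theta_j\ge\rho^{73}$ for $0\le j\le K$. We prove that $\theta_{K+1}\ge\rho^{73}$ in three parts.

*Part (a): the effect of the gap.* For $j\le K$, every low $\xi_i$ is smaller than $\theta_j$. Thus $w_1^{(j)}>0$, and $w_i^{(j)}/w_1^{(j)}$ is nonincreasing in $j$ for each low $i$. It follows that $m_j\le w_1^{(j)}/\eta$. With $X_j=\eta H_j/w_1^{(j)}$, we obtain

$$H_j\ge X_jm_j,\qquad P_j\le(1+X_j)/\eta. \tag{3.7}$$

Since $|\theta_j-\xi_i|\le1$ and $\theta_j-\xi_1\ge\rho^{73}/2$,

$$X_{j+1}\le4\rho^{-146}X_j\le\rho^{-147}X_j. \tag{3.8}$$

We claim that, for $0\le j<K$,

$$X_{j+1}>1\quad\Longrightarrow\quad\theta_j\ge2\rho. \tag{3.9}$$

For $j=0$, this is contained in (3.6). For $j\ge1$, two applications of (3.8) give $X_{j-1}>\rho^{294}$. By (3.7),

$$\sum_{i\ \rm high}\xi_iw_i^{(j-1)}\ge\gamma H_{j-1}\ge\rho^{295}m_{j-1}\ge\sum_{i\ \rm low}\xi_iw_i^{(j-1)}.$$

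Thus $b_{j-1}\ge\gamma/2$, and (2.3) gives $\theta_j\ge\sigma\gamma/2\ge2\rho$.

*Part (b): the mass at $\xi_1$ keeps a fixed share.* We show that

$$P_k\le2\rho^{-8}/\eta\quad\text{for }0\le k\le K. \tag{3.10}$$

Let $s$ be the largest index in $\{0,\dots,k\}$ with $X_s\le1$, and let $s=0$ if there is none. In either case, $P_s\le2/\eta$ by (3.6) and (3.7). For $s\le j<k$, we have $X_{j+1}>1$, so (3.9) gives $\theta_j-\xi_1\ge\rho$. Now (3.4) yields (3.10).

*Part (c): the mass at $\xi_n$ keeps the next step short.* By (2.4) and (3.10), for $0\le j\le K$,

$$1-\theta_{j+1}\ge\sigma(1-a_j)\ge\frac{\sigma(1-\xi_1)}{P_j}\ge\frac{\sigma\eta\rho^8}{4}\ge\rho^9.$$

Also $1-\theta_0\ge\rho^9$ by (3.6). Therefore (3.5) gives $Q_K\le\rho^{-72}/\eta$. Since $b_K\ge1/Q_K$, condition (2.3) yields

$$\theta_{K+1}\ge\sigma\eta\rho^{72}\ge\rho^{73}.$$

This completes the induction. □

Every finite spectrum leaves a gap of the required kind, so the hypothesis on the eigenvalues can be removed.

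**THEOREM 3.3.** *Let Algorithm 1 be applied to any problem (1.1), and let (1.4) hold. Then every step satisfies*

$$\alpha_k\le\frac{C_n}{\lambda_n},\qquad C_n=\Big(\frac4{\sigma\eta}\Big)^{300^n}.$$

**PROOF.** Put $\gamma_0=1$, $\rho_j=\sigma\eta\gamma_j/4$ and $\gamma_{j+1}=\rho_j^{295}$. Then $\rho_{j+1}=\rho_0\rho_j^{295}\ge\rho_j^{296}$. The $n$ intervals $(\gamma_{j+1},\gamma_j)$, $0\le j\le n-1$, are disjoint, and none contains $\xi_n=1$. One of them therefore contains no $\xi_i$. For that $j$, Theorem 3.2 gives

$$\lambda_n\alpha_k\le\rho_j^{-73}\le\rho_0^{-73\cdot296^{n-1}}\le C_n.\qquad\square$$

Let $N(\varepsilon)$ denote the first index $k$ with $\|g_k\|\le\varepsilon\|g_0\|$.

**COROLLARY 3.4.** *Let Algorithm 1 be applied to (1.1), and let (1.4) hold. Let $C=C_n$, or let $C=\rho^{-73}$ if the gap hypothesis of Theorem 3.2 holds. If $\kappa\ge2C$, then, for all $k$,*

$$\sqrt\eta\,\Big(1-\frac C\kappa\Big)^k\le\frac{\|g_k\|}{\|g_0\|}\le(2C)^4\Big(1-\frac1\kappa\Big)^k. \tag{3.11}$$

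*Consequently, for $0<\varepsilon<\sqrt\eta$,*

$$\frac{\kappa}{2C}\log\frac{\sqrt\eta}{\varepsilon}\le N(\varepsilon)\le1+\kappa\log\frac{(2C)^4}{\varepsilon}. \tag{3.12}$$

**PROOF.** We have $1/C\le\theta_k\le1$. Each step therefore multiplies $v_1^Tg_k$ by a number in $[1-C/\kappa,1-1/\kappa]$. Together with (1.4), this gives the lower bound in (3.11).

Since $\theta_k-\xi_1\ge1/(2C)$, implication (3.4) gives $P_k\le(2C)^8P_0$. The upper bound follows from $\|g_k\|^2=P_kw_1^{(k)}$. Finally, (3.12) follows from $e^{-2x}\le1-x\le e^{-x}$ on $[0,1/2]$. □

**REMARK 3.5.** If the direction of $g_0$ is uniformly distributed, then (1.4) fails with probability at most $2\sqrt{n\eta}$. This is the situation when $x_0=0$ and $c$ is a standard Gaussian vector. Hence the bounds apply to every Hessian for most right-hand sides.

**REMARK 3.6.** The two-dimensional superlinear convergence theorem of Dai et al. [5, Theorem 2] assumes that a certain combination of the logarithms of the initial component ratios exceeds $8\log\kappa$ in modulus. A threshold of order $\log\kappa$ is necessary. Indeed, take $n=2$ and $\gamma=1$ in Theorem 3.2. By (3.11), a balanced convex combination is only linearly convergent whenever (1.4) holds with $\eta\ge4\kappa^{-1/295}/\sigma$.

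**REMARK 3.7.** There is no conflict with the experiments in [12]. Their quadratic tests fix $\lambda_1$ and increase $\lambda_n$. The CBB step size is not scale invariant, by (2.5), and in that scaling Proposition 2.3 gives only a value of $\sigma$ of order $\kappa^{-2}$. Those tests also draw the minimizer at random, rather than $c$, which makes $\eta$ small. Our results apply to the CBB method when, for instance, $A$ is normalized by $\|A\|=1$; then $\sigma=1/5$. They do not cover the switching variant CABB of [12], which can take pure BB2 steps.

## 4. Examples and sharpness

We now test the hypotheses and the size of the bounds on problems that can be analysed exactly.

### 4.1. Test by two-dimensional problems

Let $n=2$, $\kappa>1$ and $r_k=w_2^{(k)}/w_1^{(k)}$, with $0<r_0<\infty$. By (2.1),

$$r_{k+1}=\phi_k^2r_k,\qquad\phi_k=\frac{1-\theta_k}{\theta_k-\xi_1}.$$

The exact first step gives $\phi_0=1/r_0$. The BB1 step size gives $\phi_{k+1}=1/r_k$, and the BB2 step size gives $\phi_{k+1}=1/(\kappa r_k)$. For either of them,

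$$0\le1-\xi_1/\theta_{k+1}\le(b_k-\xi_1)/\xi_1\le\kappa^2r_k. \tag{4.1}$$

The constants of Section 3 are very large, but the barrier can appear at ordinary condition numbers.

**EXAMPLE 4.1.** Let $A={\rm diag}(1/\kappa,1)$ with $\kappa\ge10^5$, let $g_0=(1,\sqrt2)^T$, and take the exact first step.

For the BB2 method, the recurrence gives $r_3=\kappa^{-4}/2$ and $r_7=2^{-17}\kappa^{-4}$. The first component never increases in modulus, so (4.1) gives $N(\kappa^{-2})\le7$.

For the BB1 method, the classical solution of the recurrence [1] is

$$\log r_k=B\,2^{k/2}\cos(k\arctan\sqrt7+\psi),$$

where $B>0$ and $\psi$ do not depend on $\kappa$. Among any six consecutive indices there is one at which the cosine is below $-1/2$. After $O(\log\log\kappa)$ iterations, any six consecutive indices thus contain one with $r_k\le\kappa^{-4}$. By (4.1), $N(\kappa^{-2})=O(\log\log\kappa)$.

Now take the harmonic mean of the two step sizes, so that $\theta_{k+1}=(a_k+b_k)/2$. With $z_k=r_k\sqrt\kappa$ and $K=(1+\kappa)/(2\sqrt\kappa)$, substitution gives

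$$\phi_{k+1}=\frac{K+1/z_k}{K+z_k}.$$

Put $Z=2\sqrt\kappa$, so that $625\le Z\le4K$. Then $z_0=Z$, $z_1=Z/4$ and $\phi_0=1/2$. Moreover, $z_k\in[1/Z,Z]$ implies that $\phi_{k+1}\in[1/5,5]$.

Suppose that $z_0,\dots,z_k\in[1/Z,Z]$, where $k\ge1$. If $z_{k-1}\ge1$, then $1/625\le z_{k+1}\le z_k$. If $z_{k-1}\le1$, then $z_k\le z_{k+1}\le625$. By induction, $z_k\in[1/Z,Z]$ for all $k$. Hence $\alpha_k\le6$ and

$$\|g_k\|\ge(1-6/\kappa)^k\|g_0\|/\sqrt3\quad\text{for all }k.$$

By Remark 2.2, this example shows that neither (2.3) nor (2.4) can be omitted from Corollary 3.4. We next show that the constant weights also tested in [12] are not subject to the barrier. For (1.3), it is therefore the adaptation of the weight that creates it. The proof uses the complex linearization of [4, 5].

**PROPOSITION 4.2.** *Let $n=2$, $\kappa>1$, $0<\mu\le1$ and $r_0=(2/\mu)^3$. After an exact first step, let $\alpha_k=\mu\alpha_k^{\rm BB1}+(1-\mu)\alpha_k^{\rm BB2}$. Then $\alpha_k\ge\mu/(2\lambda_1)$ for some $k$.*

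**PROOF.** Suppose not. Then $a_k\ge2\xi_1$ for all $k$. With $\beta=\mu/a_k+(1-\mu)/b_k$,

$$\phi_{k+1}=\frac{\beta-1}{1-\beta\xi_1},\qquad\frac1{r_k}=\frac{1/a_k-1}{1-\xi_1/a_k}.$$

Comparing numerators and denominators gives $\mu/2\le r_k\phi_{k+1}\le1$. Thus $\ell_k=\log r_k$ satisfies $\ell_1=-\ell_0$ and

$$\ell_{k+1}=\ell_k-2\ell_{k-1}+E_k,\qquad|E_k|\le E=2\log(2/\mu).$$

Let $\vartheta=(1+i\sqrt7)/2$ and $\zeta_k=\ell_k+(\vartheta-1)\ell_{k-1}$. Then $\zeta_{k+1}=\vartheta\zeta_k+E_k$. Since $|\vartheta|=\sqrt2$ and $|\zeta_1|=3E>E/(\sqrt2-1)$, the sequence $\{\ell_k\}$ is unbounded.

On the other hand, $2\xi_1\le a_k\le\xi_1+r_k$ bounds $\ell_k$ from below. The identity $\ell_{k+2}=-\ell_k-2\ell_{k-1}+E_k+E_{k+1}$ then bounds it from above, which is a contradiction. □

### 4.2. Test by problems of growing dimension

A *continuous $\sigma$-balanced rule* is a choice $\theta_{k+1}=\Phi(a_k,b_k)$, where $\Phi$ is continuous on $\{0<a\le b\le1\}$ and satisfies (2.2)–(2.4) there. Examples are the CBB step size for any fixed $L$, the power means of Proposition 2.3 with a constant weight, and the capped step size.

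We use the Poincaré–Miranda theorem [8]: a continuous map from a closed box in $R^m$ to $R^m$ has a zero if, for each $i$, its $i$th component is nonpositive on the face where the $i$th variable is least and nonnegative on the opposite face.

**THEOREM 4.3.** *For each $\sigma\in(0,1/2]$, there is $\eta_\sigma>0$ with the following property. For every continuous $\sigma$-balanced rule, every $L>0$ and every $n\ge2$, there are a problem (1.1) with $\lambda_n=L$ and an initial point satisfying (1.4) with $\eta=\eta_\sigma$, such that*

$$\kappa\ge\exp(1.19^n),\qquad\alpha_{6n-9}\ge\frac1{2\lambda_1},\qquad\|g_{6n-8}\|\le\kappa^{-1/3}\|g_0\|.$$

**PROOF.** We construct a run in which the mass at $\xi_n=1$, called the *top mass*, oscillates with growing amplitude. Each oscillation lasts six iterations and removes the mass at one small eigenvalue exactly.

*Part (a): the family of problems.* Let $J=n-1$. Let $h_0>0$ be a small number, depending only on $\sigma$. The unknown parameters are

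$$p_j\in[0.35,0.51]\quad(1\le j\le J-1),\qquad q_j\in[-0.01,0.01]\quad(0\le j\le J-1).$$

Set $p_0=1/2$, $p_J=0.35$ and

$$d_j=4\min\{p_j,\tfrac12\}-1\in[0.4,1],\qquad h_{j+1}=h_j^{3d_j+q_j},\qquad e_j=h_j^{p_j}.$$

Since $0.35(3d_j-0.01)\ge d_j+0.01$ and $d_j\ge p_j+0.05$,

$$h_{j+1}\le h_j^{1.19},\qquad e_{j+1}\le h_j^{d_j+0.01}\le h_j^{0.06}e_j. \tag{4.2}$$

Take $A=L\,{\rm diag}(e_J,\dots,e_1,1)$. Choose $g_0$ to have mass $1/h_0$ at $1$, mass $2^{-j}$ at $e_j$ for $1\le j<J$, and mass $1$ at $e_J$. Then (1.4) holds with $\eta_\sigma=1/(2+1/h_0)$.

*Part (b): a modified iteration.* Divide the iterations into stages $j=0,\dots,J$, where local time $l$ of stage $j$ is iteration $k=6j-4+l$. Stage $0$ has local times $4,5,6$, stage $J$ has local times $0,1,2$, and the other stages have local times $0,\dots,6$. Time $6$ of one stage is time $0$ of the next. Within a stage, $a_l,b_l,\theta_l$ refer to local time, and $T_l$ is the top mass.

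We run the given rule with two changes.

* In stage $j$, where $1\le j<J$, we use $\theta_2=e_j$ and record the defect $D_j=\Phi(a_1,b_1)-e_j$.
* At the end of stage $j$, where $0\le j<J$, we replace $T_6$ by $h_{j+1}$ and record the defect $F_j=T_6-h_{j+1}$. The other masses and $\theta_6$ pass unchanged to the next stage.

If all defects vanish, the modified iteration is a true run of Algorithm 1.

In stage $j$, write $h,p,d,e$ for $h_j,p_j,d_j,e_j$. The symbol $o(1)$ denotes a number of modulus at most $C_\sigma(j+1)/\log(1/h_j)$, where $C_\sigma$ depends only on $\sigma$. Thus $\sigma$ and $2^{-j}$ are $h^{o(1)}$. By (4.2), these numbers tend to zero as $h_0\to0$, uniformly in $j$, $n$, the rule and the parameters.

We prove the following two statements by induction over the iterations.

(I) Each step taken in a stage $j<J$ has $\theta_l\ge h^{0.01}e$.

(II) Each stage $j\ge1$ starts with $T_0=h$, with $\sigma/2\le\theta_0\le1-\sigma/2$, and with no mass at $e_1,\dots,e_{j-1}$.

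Call $e_{j+1},\dots,e_J$ the *tail* of stage $j$. By (I) and (4.2), a step of that stage multiplies each tail mass by a number in $[1-2h_j^{0.05},1]$. For small $h_0$, we have $12\sum_jh_j^{0.05}\le1/2$. Hence, as long as (I) has held, every tail mass is between one half of its initial value and that value.

Write $M_0,M_1,M_2$ for $\sum_iw_i$, $\sum_i\xi_iw_i$, $\sum_i\xi_i^2w_i$. In a stage $j<J$, the tail thus contributes between $1/2$ and $2$ to $M_0$, at most $2h^{d+0.01}$ to $M_1$, and at most $2h^{2d+0.02}$ to $M_2$. The estimates below use only these facts and (II), so their constants do not accumulate from stage to stage.

*Part (c): one oscillation.* Let $1\le j<J$. Put $\nu=\min\{p,1-p\}\in[0.35,0.5]$, so that $d=2p+2\nu-1$.

At times $l=0,1$, statement (II) gives $T_l=h^{1+o(1)}$, and the mass at $e$ is $h^{o(1)}$. Therefore $M_1=h^{p+o(1)}$ and $M_2=h^{\min\{1,2p\}+o(1)}$. Since $\sigma b\le\Phi(a,b)\le b$,

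$$\Phi(a_l,b_l)=h^{\nu+o(1)}\quad\text{for }l=0,1. \tag{4.3}$$

Thus $\theta_1=h^{\nu+o(1)}$, while $\theta_2=h^p$. It follows that

$$T_2=h^{1-2\nu+o(1)},\qquad T_3=h^{-d+o(1)}.$$

The mass at $e$ is at most $h^{o(1)}$ at time $2$, because $\nu\le p$. It is zero from time $3$ onwards.

At time $2$, the eigenvalues below $1$ contribute at most $h^{p+o(1)}$ to $M_1$. This is less than $T_2$, because $1-2\nu\le0.3$ and $p\ge0.35$. Hence $b_2\ge1/2$ and $\theta_3\ge\sigma/2$. Also $M_0\le h^{o(1)}$, and the tail gives $1-a_2\ge1/(4M_0)$. By (2.4), $1-\theta_3=h^{o(1)}$, so $T_4=T_3h^{o(1)}$.

At times $l=3,4$, only the top and the tail carry mass, and $1-a_l=h^{d+o(1)}$. Since $\sigma(1-a)\le1-\Phi(a,b)\le1-a$, we obtain

$$T_4=h^{-d+o(1)},\qquad1-\theta_4=h^{d+o(1)},\qquad1-\theta_5=h^{d+o(1)}. \tag{4.4}$$

Relations (4.4) also hold in stage $0$, where $d=1$, $T_4=1/h$ and the exact first step gives $\theta_4=a_4$. For every $0\le j<J$, it follows that

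$$T_5=h^{d+o(1)},\qquad T_6=h^{3d+o(1)}. \tag{4.5}$$

At time $5$, we have $a_5\le1/2$. We also have $b_5\ge1/2$, because $T_5\ge2h^{d+0.01}$. By (2.3) and (2.4), $\sigma/2\le\theta_6\le1-\sigma/2$. This proves (II) for the next stage. Each value of $\theta_l$ found above satisfies (I), so the induction is complete.

*Part (d): the defects can be made to vanish.* The top mass and all the numbers $\theta_l$ stay positive. The defects are therefore continuous functions on the parameter box.

By (4.5), $F_j=h^{3d+o(1)}-h^{3d+q_j}$. This is negative when $q_j=-0.01$ and positive when $q_j=0.01$.

If $p_j=0.51$, then (4.3) gives $D_j=h^{0.49+o(1)}-h^{0.51}>0$. If $p_j=0.35$, then $d=0.4$ and $e_{j+1}\ge h^{0.51\cdot1.21}\ge h^{0.62}$. At time $1$ of that stage,

$$M_2-eM_1\le T_1-2^{-j-2}e_{j+1}(e-e_{j+1})\le h^{1+o(1)}-h^{0.97+o(1)}<0.$$

Thus $\Phi(a_1,b_1)\le b_1<e$, and $D_j<0$.

These signs hold whatever the values of the other parameters. The Poincaré–Miranda theorem gives a parameter vector for which all the defects vanish. We fix that vector.

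*Part (e): the last stage.* Here only $e=e_J=h^{0.35}=1/\kappa$ and $1$ carry mass. At times $l=0,1$, the mass at $e$ lies in $[1/4,1]$ and $T_l=h^{1+o(1)}$. Hence

$$1\le\frac{\theta_1}{e}\le\frac{b_0}{e}\le1+\frac{4T_0}{e^2}=1+4h^{0.3}\le2.$$

Local time $1$ is iteration $6n-9$, so $\alpha_{6n-9}\ge1/(2\lambda_1)$.

After this step, the mass at $e$ is at most $16h^{0.6}$, and $T_2\le T_1/e^2=h^{0.3+o(1)}$. Therefore

$$\|g_{6n-8}\|^2\le h^{0.3+o(1)}\le h^{0.7/3}=\kappa^{-2/3},$$

while $\|g_0\|\ge1$. Finally, $\log\kappa\ge0.35\cdot1.19^{n-1}\log(1/h_0)\ge1.19^n$ for small $h_0$. □

Combining the two bounds locates the dimension at which the barrier can be crossed.

**COROLLARY 4.4.** *Fix $L>0$, a continuous $\sigma$-balanced rule and $0<\eta\le\eta_\sigma$. Consider the runs of Algorithm 1 with $\lambda_n=L$ that satisfy (1.4).*

1. *The supremum $S_n$ of $\lambda_n\alpha_k$ over all steps of all such runs in dimension $n$ satisfies*
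$$\tfrac12\exp(1.19^n)\le S_n\le(4/(\sigma\eta))^{300^n}.$$
2. *Fix $0<\varepsilon<\sqrt\eta$. As $\kappa\to\infty$, all such runs with $n\le\frac16\log\log\kappa$ have $N(\varepsilon)\ge\kappa^{1-o(1)}$. On the other hand, there is a sequence of such runs with $\kappa\to\infty$, $n\le6\log\log\kappa$ and $N(\varepsilon)\le36\log\log\kappa$.*

**PROOF.** Part (1) follows from Theorems 3.3 and 4.3. If $n\le\frac16\log\log\kappa$, then $C_n=\kappa^{o(1)}$ because $\log300<6$, and (3.12) applies. The problems of Theorem 4.3 have $n\le6\log\log\kappa$ because $\log1.19>1/6$. They also have $N(\varepsilon)\le6n$ once $\kappa^{-1/3}\le\varepsilon$. □

## 5. Conclusions

We have shown that averaging the two BB step sizes can remove the long steps that each of them is able to take alone. After an exact first step from a point satisfying (1.4), balanced step sizes are bounded by a multiple of $1/\lambda_n$ that is independent of the condition number. For fixed $n$, $\sigma$ and $\eta$, the linear rate then has order $1-\Theta(1/\kappa)$ on every sufficiently ill-conditioned quadratic. This applies to the CBB method of Li and Wan when $\lambda_n$ is fixed, and no adaptation of the weights within the balanced class can improve it.

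For continuous rules and small $\eta$, the longest possible step is doubly exponential in the dimension. The bases $1.19$ and $300$ have not been optimized, and the exact base remains open. The problems of Theorem 4.3 rely on exact cancellation of spectral components. We do not know whether a much smaller bound holds for typical spectra without a wide gap.
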